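# Comparing Centralized and Decentralized Critics by Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Xiao, Daley and Amato (2021) state that converged centralized and decentralized critics give an actor the same expected policy gradient, and that the centralized critic gives at least as much variance. Their proof identifies the fixed point of each critic and then compares the two. We show that neither fixed point needs to be identified. Multiply both Bellman equations by the actor's score at one fixed time, take expectations, and subtract. The rewards cancel, leaving a bounded sequence with $d_u=\gamma d_{u+1}$, which must be zero. The argument covers true on-policy values with any memory length, and Bellman solutions with complete or otherwise sufficient histories. For Bellman solutions with arbitrarily truncated histories, we show that both claims are false, and the same recursion bounds the error in the gradient.

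## 1 Introduction

In cooperative multi-agent reinforcement learning, an actor that sees only its own history is often trained with a critic that sees the whole team's. The main theorem of Lyu et al. [1, Theorem 1] says that, once the critics have converged, this extra information leaves the expected policy gradient unchanged. Their Theorem 2 says that it cannot lower the gradient's variance.

The original proof expands two Bellman operators, proves that each is a contraction, and proposes and checks a fixed point for each. It then observes that one fixed point is a marginal of the other. This determines much more than the theorem requires. The theorem concerns only the difference between the critics, and the reward drops out of that difference.

First, we prove the main theorem by one subtraction, with no lemmas. Second, we obtain the variance theorem, with its exact gap, by expanding a square. Finally, we examine what convergence must mean. The source assumes that the critics reach their true on-policy values, and under that assumption we prove both theorems for every memory length. The source also identifies those values with one-step Bellman fixed points. For truncated histories this identification can fail, and we give a game whose fixed points violate both conclusions.

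## 2 Related Work

The closest work is [1] and its journal version [2]. The latter uses complete histories and discounted visitation, and defines the critics by Bellman equations. Both reach the theorem by first showing that the decentralized value is a marginal of the centralized one. Zhu et al. [3] follow the same fixed-point route for critics that communicate.

The shortest earlier argument we know defines both critics as conditional expected returns and applies the tower property. It is used in neighboring settings by Ebi et al. [4], who extend Baisero and Amato [5], and by McAlinden et al. [6]. Our treatment of true values is this argument, and we claim no novelty for it. To apply it to Bellman solutions, one must first show that each solution is an expected return. Our simplification removes that step as well as the marginalization.

The tools are classical. That a critic's error matters only through its correlation with the score is the idea behind compatible function approximation [7, 8]. Unrolling one-step equations along a trajectory is standard in temporal-difference (TD) learning [9]. The variance comparison is a Rao–Blackwell argument, and Kuba et al. [10] compute the trace of the gap in Markov games.

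Singh et al. [11] showed that TD fixed points can differ from true values under partial observability. Lambrechts et al. [12] analyze this effect for critics with and without privileged information. Our counterexample combines the effect with a potential-based reward [13].

## 3 Background

### 3.1 Dec-POMDPs

Consider a decentralized partially observable Markov decision process with finitely many agents, states, actions and observations. The agents share rewards $r_t$ with $|r_t|\le R$. The discount is $\gamma\in[0,1)$, and the return is $G_t=\sum_{n\ge0}\gamma^n r_{t+n}$.

With memory length $k$, the history of agent $i$ is
$$h_{i,t}=\langle a_{i,t-k},o_{i,t-k+1},\dots,a_{i,t-1},o_{i,t}\rangle .$$
The policies $\pi_i(a_i\mid h_i;\theta_i)$ are fixed and differentiable in their parameters. For finite $k$, the process runs in steady state, as in [1]. We also allow $k=\infty$, meaning complete histories from the initial state, as in [2].

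**Notation.** Fix an agent $i$. The inputs of the centralized critic $Q$ and the decentralized critic $Q_i$ are
$$x_t=(\boldsymbol h_t,\boldsymbol a_t),\qquad y_t=(h_{i,t},a_{i,t}),$$
where bold symbols collect all agents. Thus $x_t$ determines $y_t$. At a fixed time each input takes finitely many values, so any function of it is bounded.

### 3.2 Multi-Agent Actor Critic Methods

The actor's score $\psi_t=\nabla_{\theta_i}\log\pi_i(a_{i,t}\mid h_{i,t};\theta_i)$ is a function of $y_t$. The two sample gradients for this actor are
$$g_c=Q(x_t)\,\psi_t,\qquad g_d=Q_i(y_t)\,\psi_t .$$
Their means are the gradients $\nabla J_c$ and $\nabla J_d$ of [1].

The source describes converged critics in two ways. They are **true values** if
$$Q(x_t)=\mathbb E[G_t\mid x_t],\qquad Q_i(y_t)=\mathbb E[G_t\mid y_t]. \tag{1}$$
This is the assumption stated after Theorem 1 in [1]. They are **Bellman solutions** if they are bounded and, at every time $u$,
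$$
\begin{aligned}
Q(x_u)&=\mathbb E[\,r_u+\gamma Q(x_{u+1})\mid x_u\,],\\
Q_i(y_u)&=\mathbb E[\,r_u+\gamma Q_i(y_{u+1})\mid y_u\,].
\end{aligned}\tag{2}
$$
These are the fixed-point equations of one-step TD learning used in [1]. For $k=\infty$ they are the definitions of the critics in [2, Eqs. (9)–(10)].

Call the histories **sufficient** if the law of $(r_u,x_{u+1})$ given $x_0,\dots,x_u$ depends only on $x_u$, and likewise with $y$ in place of $x$. Complete histories are always sufficient, because the current input contains all earlier inputs.

## 4 Bias Analysis

In this section we prove the main theorem. We then show by example that its hypothesis on Bellman solutions cannot be dropped.

### 4.1 Equivalence in Expected Gradient

Write $\Delta_u=Q(x_u)-Q_i(y_u)$.

**Theorem 1.** *Let the memory length be finite or infinite. Suppose the critics are true values, or are Bellman solutions with sufficient histories. Then, for every time $t$ and every function $w=f(y_t)$,*
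$$\mathbb E[w\,\Delta_t]=0. \tag{3}$$
*In particular, $w=\psi_t$ gives $\mathbb E[g_c]=\mathbb E[g_d]$.*

**Proof.** For Bellman solutions, let $u\ge t$. By sufficiency, the equations (2) also hold when conditioned on $x_0,\dots,x_u$ and on $y_0,\dots,y_u$, respectively. Each of these sequences determines $w$. Multiply both equations by $w$, take expectations, and subtract. The term $\mathbb E[w\,r_u]$ cancels, leaving
$$\mathbb E[w\,\Delta_u]=\gamma\,\mathbb E[w\,\Delta_{u+1}]. \tag{4}$$
Hence $\mathbb E[w\Delta_t]=\gamma^n\,\mathbb E[w\Delta_{t+n}]\to0$, since the critics are bounded.

For true values, apply the same operation once to (1). The term $\mathbb E[w\,G_t]$ cancels, leaving (3). ∎

The key choice is to hold $w$ at time $t$ while the critics move forward. The distribution of the teammates' histories then never has to be written down or updated. The marginalization identity $Q_i(y_t)=\mathbb E[Q(x_t)\mid y_t]$, on which the earlier proofs rest, follows from (3) by taking $f$ to be an indicator.

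### 4.2 The Delay Game as a Counterexample

Fix a finite $k\ge1$ and $0<\gamma<1$. Two agents choose actions in $\{-1,+1\}$ using $\pi_i(a)\propto e^{\theta_i a}$ at $\theta_i=0$. Write $b_t$ for the action of agent 1. The state and reward are
$$s_t=(b_{t-k-1},\dots,b_{t-1}),\qquad r_t=\gamma b_{t-k}-b_{t-k-1}.$$
Agent 1 receives a constant observation. Agent 2 observes the state, and its action has no effect.

**Proposition 1.** *In the Delay Game, the unique Bellman solutions give agent 1*
$$\mathbb E[g_c]=0,\qquad \mathbb E[g_d]=\gamma^{k+1},\qquad \operatorname{Var}(g_c)=1,\qquad \operatorname{Var}(g_d)=\sum_{l=1}^{k}\gamma^{2l}.$$

*Proof sketch.* Each action earns a payment after $k$ steps, and a charge one step later cancels it in discounted value. The centralized critic accounts for both. The decentralized critic has just forgotten the action when the charge arrives, so it credits the action with the payment alone. Appendix A.1 gives the full calculation.

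The means therefore differ for every finite $k\ge1$. For $\gamma=0.9$ and $k\ge2$, the decentralized critic also gives the larger variance.

## 5 Variance Analysis

The variance theorem of [1] follows from (3) with a second choice of $w$.

**Theorem 2.** *Under the hypotheses of Theorem 1,*
$$\operatorname{Cov}(g_c)-\operatorname{Cov}(g_d)=\mathbb E\big[\Delta_t^2\,\psi_t\psi_t^{\mathsf T}\big]\succeq0 .$$
*In particular, each coordinate of $g_c$ has at least the variance of the same coordinate of $g_d$.*

*Proof sketch.* Expand the second moment of $g_c=g_d+\Delta_t\psi_t$. The cross term vanishes by (3). Appendix A.2 gives the details.

The proof in [1] additionally asserts an inequality for the off-diagonal entries. That assertion is not part of its theorem and does not hold. For a softmax with one logit for each of two actions, the two coordinates of $\psi_t$ have opposite signs. The off-diagonal gap is then negative unless $\Delta_t=0$ almost surely.

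## 6 Discussion

### 6.1 Truncated Histories

The Delay Game contradicts Lemma 2 of [1], which says that the decentralized fixed point is the marginal of the true centralized value. The problem is in the last step of [1, Appendix A.3]. There the teammates' next histories are averaged given $h_i'$ alone, whereas the recursion requires averaging given $(h_i,a_i,h_i')$. The two averages agree for complete histories, so the setting of [2] is unaffected. After truncation they can differ.

Without sufficiency, recursion (4) still holds for as long as the critic's input determines the score. This gives the following bound, proved in Appendix A.3.

**Proposition 2.** *Let the critics be Bellman solutions with finite memory length $k$, sufficient or not. If actor $i$ uses only memory length $m\le k$, then*
$$\big\|\mathbb E[g_c]-\mathbb E[g_d]\big\|\le\frac{2R\,\gamma^{\,k-m+1}}{1-\gamma}\;\mathbb E\|\psi_t\| .$$

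The Delay Game has $m=0$, $R=1+\gamma$ and $|\psi_t|=1$, and its gap is $\gamma^{k+1}$. The rate of decay in $k$ therefore cannot be improved in general.

### 6.2 Other Sampling Conventions

Suppose $t$ is drawn independently of the trajectory and $\psi_t$ has a finite second moment. The discounted visitation of [2], which gives $t$ probability $(1-\gamma)\gamma^t$, is one such choice. Averaging (3) over $t$ gives both theorems under this law.

For true values, the proof works under any sampling law of $(x_t,G_t)$ for which (1) holds, including normalized episodic visit counts. If agents share parameters, equality of the expected total gradients follows by summing over $i$.

## 7 Conclusion

Centralized and decentralized critics give the same expected gradient because they are trained on the same rewards and both know the actor's score. Subtracting their defining equations turns this observation into a proof, and the variance comparison follows from the same identity. When one-step critics forget relevant information, both conclusions can fail. The gap between the expected gradients is then bounded by a quantity that decays geometrically in the critic's extra memory.

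## References

[1] X. Lyu, Y. Xiao, B. Daley, C. Amato. Contrasting centralized and decentralized critics in multi-agent reinforcement learning. AAMAS, 2021. arXiv:2102.04402.

[2] X. Lyu, A. Baisero, Y. Xiao, B. Daley, C. Amato. On centralized critics in multi-agent reinforcement learning. JAIR, 2023. arXiv:2408.14597.

[3] C. Zhu, M. Dastani, S. Wang. Reducing variance caused by communication in decentralized multi-agent deep reinforcement learning. arXiv:2502.06261, 2025.

[4] D. Ebi, D. Ernst, K. Böhm, G. Lambrechts. Informed asymmetric actor-critic: leveraging privileged signals beyond full-state access. ICML, 2026. arXiv:2509.26000.

[5] A. Baisero, C. Amato. Unbiased asymmetric reinforcement learning under partial observability. AAMAS, 2022.

[6] A. McAlinden, C. Wang, S. Shi, A. Rahman, E. Liebman, P. Stone. Centralized critics for N-agent ad hoc teamwork. arXiv:2610.34799, 2026.

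[7] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NIPS 12, 2000.

[8] V. Konda, J. Tsitsiklis. Actor-critic algorithms. NIPS 12, 2000.

[9] R. Sutton. Learning to predict by the methods of temporal differences. Machine Learning, 1988.

[10] J. G. Kuba et al. Settling the variance of multi-agent policy gradients. NeurIPS, 2021. arXiv:2108.08612.

[11] S. Singh, T. Jaakkola, M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. ICML, 1994.

[12] G. Lambrechts, D. Ernst, A. Mahajan. A theoretical justification for asymmetric actor-critic algorithms. arXiv:2501.19116, 2025.

[13] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. ICML, 1999.

## A Proofs

Theorem 1 was proved in full in Section 4.1 and uses nothing below.

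### A.1 Proposition 1: Failure under Truncation

The $b_t$ are independent uniform signs, and $\psi_t=b_t$. The state and joint history are functions of the last $2k$ joint actions. Their chain reaches its stationary law in $2k$ steps from any starting point, so it is irreducible and aperiodic on its support, as [1] assumes.

The input $y_t$ carries exactly $(b_{t-k},\dots,b_t)$, while $x_t$ also determines $b_{t-k-1}$. Define
$$Q(x_t)=-b_{t-k-1},\qquad Q_1(y_t)=\sum_{l=0}^{k}\gamma^{l+1}b_{t-k+l}.$$
Substitution gives
$$
\begin{aligned}
r_t+\gamma Q(x_{t+1})-Q(x_t)&=0,\\
r_t+\gamma Q_1(y_{t+1})-Q_1(y_t)&=\gamma^{k+2}b_{t+1}-b_{t-k-1}.
\end{aligned}
$$
The last expression has mean zero and is independent of $y_t$, so both equations (2) hold. The solutions are unique on inputs of positive probability, because the difference $D$ of two solutions of either equation satisfies $\max|D|\le\gamma\max|D|$.

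Multiplying by the score gives
$$g_c=-b_{t-k-1}b_t,\qquad g_d=\gamma^{k+1}+\sum_{l=0}^{k-1}\gamma^{l+1}b_{t-k+l}\,b_t .$$
The products $b_ub_t$ with $u<t$ have mean zero and variance one, and they are pairwise uncorrelated. The four stated values follow. ∎

### A.2 Theorem 2: Variance Gap

Since $g_c=g_d+\Delta_t\psi_t$ and $g_d=Q_i(y_t)\psi_t$,
$$\mathbb E[g_cg_c^{\mathsf T}]=\mathbb E[g_dg_d^{\mathsf T}]+2\,\mathbb E\big[Q_i(y_t)\psi_t\psi_t^{\mathsf T}\,\Delta_t\big]+\mathbb E\big[\Delta_t^2\psi_t\psi_t^{\mathsf T}\big].$$
Each entry of $Q_i(y_t)\psi_t\psi_t^{\mathsf T}$ is a function of $y_t$, so the middle term vanishes by (3). The means agree by Theorem 1, so the covariances differ by the last term. Its quadratic form at a vector $v$ is $\mathbb E[\Delta_t^2(v^{\mathsf T}\psi_t)^2]\ge0$. ∎

### A.3 Proposition 2: Truncation Bound

The score $\psi_t$ depends only on $a_{i,t}$ and the last $m$ action–observation pairs in $h_{i,t}$. For $t\le u\le t+k-m$, these all appear in $y_u$, and hence in $x_u$. For those $u$, multiplying (2) by $\psi_t$, taking expectations and subtracting gives (4) with $w=\psi_t$, without any use of sufficiency. Therefore
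$$\mathbb E[g_c]-\mathbb E[g_d]=\gamma^{\,k-m+1}\,\mathbb E\big[\psi_t\,\Delta_{t+k-m+1}\big].$$
On inputs of positive probability, (2) gives $\max|Q|\le R+\gamma\max|Q|$, and likewise for $Q_i$. Thus $|\Delta_u|\le2R/(1-\gamma)$, and the bound follows. ∎
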